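# Post-hoc Valid Inference for Invariance beyond Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe all post-hoc p-values, equivalently all e-values, for the hypothesis that a distribution is invariant. Koning [2024] did this for continuous actions of compact groups. We cover every Borel action of a Polish group, every family of continuous maps on a Polish space, and every countable family of Markov kernels. A p-value is post-hoc valid if and only if its reciprocal is the sum of an explicit series built from freely chosen statistics. The representation holds at every sample point, loses no constant factor and needs no normalization constant. Its proof extends the fractional form of Nadkarni's theorem from countable groups to Markov kernels. We then consider finite samples from a stationary field on a finitely generated group, and determine when every valid p-value can be improved to an exact one. For integer-valued data this holds precisely for virtually free groups, and for real-valued data precisely for virtually cyclic groups.

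**Keywords:** group invariance test, post-hoc valid inference, e-values, Markov kernels, stationarity, Nadkarni's theorem.

**Contents**

1. Introduction
2. Post-hoc valid tests for general invariance
3. Converting one statistic into another
4. Finite samples from a stationary field

A. Omitted proofs

## 1 Introduction

Let $Y$ be an observation, let $\mathcal G$ be a group of transformations of its sample space, and consider

$$H_0:\ \text{the law of } Y \text{ is preserved by every element of } \mathcal G.$$

A p-value $\mathfrak p$ is *post-hoc valid* if its reciprocal $E=1/\mathfrak p$, the e-value, has mean at most one under every null distribution. This is the property that permits a data-dependent significance level. It is *exact* if the mean always equals one.

For a compact group acting continuously, Koning [2024, Theorem 2] shows that the exact post-hoc p-values are the ratios

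$$\mathfrak p(Y)=\frac{\mathbb E_{\overline G}\,T(\overline GY)}{T(Y)},\tag{1}$$

where $T$ is a non-negative statistic and $\overline G$ is Haar distributed. It follows that any valid p-value can be improved to an exact one.

Both conclusions rely on the Haar probability, which many invariance hypotheses lack. Stationarity and infinite exchangeability involve non-compact groups. The hypothesis that $Y$ is drawn from an equilibrium of a Markov chain need not involve a group at all. This paper determines what becomes of the two conclusions in such problems.

### 1.1 Methodological contributions

Our main result, Theorem 1, describes all post-hoc p-values for invariance under a family of Markov kernels. Let $L_0,L_1,\dots$ list the kernels, each infinitely often. Choose statistics $S_k,T_k\ge0$ with $S_k+T_k\le1$, and put

$$R_0=1,\qquad R_{k+1}=(1-S_k-T_k)R_k+L_k(S_kR_k),\qquad \frac1{\mathfrak p}=\sum_{k\ge0}T_kR_k.\tag{2}$$

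One may think of $R_k$ as a reserve. In round $k$ a fraction $T_k$ is paid out as evidence, and a fraction $S_k$ is passed through a kernel. Every choice of statistics gives a post-hoc valid p-value, and every post-hoc valid p-value has this form at every point of the sample space.

Our second result concerns finite samples. When an infinite group shifts a time series or random field, we observe only finitely many coordinates. Theorem 4 identifies the finitely generated groups for which exact p-values still form a complete class under this restriction. They do for time series. They do not on $\mathbb Z^d$ with $d\ge2$. On a non-abelian free group the answer depends on whether the data are integers or real numbers.

### 1.2 Technical contributions

The converse in Theorem 1 is hardest on sets that every invariant law ignores, since ergodic theorems give no information there. In the extreme case there is no invariant law, and the recursion (2) must produce infinite evidence everywhere. Theorem 2 shows that it can. Theorem 3 extends this to a criterion for converting one statistic into another. This yields a pointwise characterization of exactness that does not refer to the null distributions.

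The negative parts of Theorem 4 come from two obstructions. One is a chain of triangle inequalities along a large loop in the Cayley graph. The other is the non-existence of a Borel finitely additive probability on $\mathbb N$ that vanishes on finite sets.

### 1.3 Related literature

The explicit descriptions in Koning [2024] and Larsson et al. [2026, Section 5] assume a compact group, as do the sequential tests of Lardy and Pérez-Ortiz [2024]. The revised version of Koning [2024] also treats non-compact groups, by reducing validity to validity under each ergodic law. Larsson et al. [2026, Theorem 2.2] cover every hypothesis generated by constraints, including ours. They describe its e-values through the weak closure of a cone, up to sets that are null under the whole hypothesis. For invariance hypotheses, Corollary 1 replaces this closure by a single increasing pointwise limit and removes the exceptional set. Besag and Clifford [1989] build tests from a Markov kernel and its time reversal. Formula (2) needs no reversal.

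Mathematically, the closest results are in Borel dynamics. Nadkarni [1990] proved that a Borel automorphism without an invariant probability is compressible, and Becker and Kechris [1996] extended this to group actions. Chen [2018] develops the comparison theory for functions under countable Borel equivalence relations, and Miller [2020] treats prescribed Radon–Nikodym cocycles. For countable groups, our Corollary 2 is essentially a reformulation of this work. That theory relies on invertible maps. To our knowledge, Theorems 1–3 are new for non-invertible maps and for general Markov kernels.

We borrow two ideas for their proofs. The first is the filling scheme of Chacon and Ornstein [1960] and Rost [1971]. The second is to classify points by how their limiting frequencies fail to define an invariant probability. This goes back to Nadkarni, and Hochman [2015] explains it for a single automorphism.

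Some cases of Theorem 4 have known counterparts for finite alphabets. Locally invariant marginals extend to Markov laws on $\mathbb Z$ and on free groups [Chazottes et al., 2010, Bowen, 2010]. Miękisz [1998] constructs a frustrated lattice model with no equivalent unfrustrated finite-range potential, which is a negative example. We are not aware of an earlier characterization of the groups.

### 1.4 Notation and underlying assumptions

The sample space $\mathcal Y$ is standard Borel, and all sets, functions and kernels are Borel unless stated otherwise. Statistics take values in $[0,\infty]$, with $0\cdot\infty=0$. Relations between functions hold at every point unless qualified. For a Markov kernel $K$ we write $Kf(y)=\int f(z)K(y,dz)$. A map $\gamma$ is identified with the kernel $f\mapsto f\circ\gamma$. We call $E$ valid or exact when $1/E$ is.

## 2 Post-hoc valid tests for general invariance

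### 2.1 Invariance under Markov kernels

Given a family $\mathcal K$ of Markov kernels, our hypothesis is

$$H=\{P:\ PK=P\text{ for all }K\in\mathcal K\}.$$

We allow $H$ to be empty. A set is *polar* if it is null under every $P\in H$. A property holds *quasi-surely* if it holds outside a polar set.

**Example 1** (Groups and maps). Finite permutations of an infinite sequence give exchangeability. The shift gives stationarity, and on one-sided sequences it is not invertible.

**Example 2** (Equilibria and conditional models). A single kernel gives the hypothesis that $Y$ follows one of its stationary laws. Now let $K_i$ resample coordinate $i$ from a proposed conditional distribution given the other coordinates. Then $H$ states that all these conditional distributions are correct.

Uncountable families can often be reduced to countable ones.

**Proposition 1.** *A countable subfamily of $\mathcal K$ defines the same hypothesis if either*

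1. *$\mathcal K$ consists of the maps of a Borel action of a Polish group, or*
2. *$\mathcal Y$ is Polish and every kernel in $\mathcal K$ preserves the bounded continuous functions.*

From now on, $H$ is defined by kernels $K_1,K_2,\dots$, with repetitions allowed. We write $K_0$ for the identity and put

$$K=\sum_{i\ge1}2^{-i}K_i,\qquad A_n=\frac1n\sum_{j=0}^{n-1}K^j,\qquad f^*=\limsup_nA_nf,\qquad f_*=\liminf_nA_nf.$$

### 2.2 The ratio form

Classical ergodic theory gives a first analogue of (1).

**Proposition 2.** *A statistic $E$ is valid if and only if $E^*\le1$ quasi-surely, and exact if and only if $E^*=1$ quasi-surely. Up to polar sets, the exact post-hoc p-values are the ratios $T^*/T$ with $0<T^*<\infty$ quasi-surely.*

For a compact group, take every $K_i$ to be Haar averaging. Then $T^*(y)=\mathbb E_{\overline G}T(\overline Gy)$ for finite $T$, and we recover (1). The ratio remains exact under any law with $\mathbb E[T\mid T^*]=T^*\in(0,\infty)$. This includes invariance through $T$ in the sense of Koning [2024].

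Outside the compact case the ratio form has two weaknesses. First, it requires an infinite limit, and finite substitutes can be invalid. For instance, if $K$ swaps two points and $T=(1,2)$, then $T/KT$ has mean $5/4$. Second, it says nothing on polar sets, which may carry the alternative. In a test of infinite exchangeability, every stationary ergodic law that is not i.i.d. lives on a polar set.

### 2.3 All post-hoc p-values

The series (2) has neither weakness. Fix a sequence $(L_k)_{k\ge0}$ of the kernels $K_i$, $i\ge1$, in which each occurs infinitely often.

**Theorem 1.** *A p-value $\mathfrak p:\mathcal Y\to[0,\infty]$ is post-hoc valid for $H$ if and only if there are statistics $S_k,T_k\ge0$ with $S_k+T_k\le1$ such that (2) holds at every point of $\mathcal Y$. It is then exact if and only if $\mathbb E^PR_k\to0$ for every $P\in H$.*

Sufficiency follows from a telescoping identity. With the bounded functions $u_k=S_kR_k$,

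$$E_n:=R_n+\sum_{k<n}T_kR_k=1+\sum_{k<n}(L_ku_k-u_k).\tag{3}$$

So $E_n$ is an exact e-value for every $n$. The substance of the theorem is necessity, which we prove in Appendix A.6. Together with (3), it has the following consequence.

**Corollary 1.** *A statistic $E$ is valid if and only if it is the pointwise limit of an increasing sequence of statistics, each bounded above by an exact e-value of the form (3).*

Thus finitely many applications of the kernels approach the power of any post-hoc test. The same sequence works for every alternative $Q$ and every level $\alpha$:

$$\liminf_nQ(E_n>1/\alpha)\ge Q(E>1/\alpha).$$

We do not claim a rate of convergence.

### 2.4 Non-compact groups

For groups the series takes a simpler form.

**Corollary 2.** *Let $\mathcal G$ be a group covered by Proposition 1, and let $\Gamma$ be a countable subgroup with the same invariant laws. The post-hoc valid p-values are those with*

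$$\frac1{\mathfrak p(y)}=\sum_{\gamma\in\Gamma}w_\gamma(\gamma y),\qquad w_\gamma\ge0,\qquad\sum_{\gamma\in\Gamma}w_\gamma\le1.$$

*Such a p-value is exact if and only if $\sum_\gamma w_\gamma=1$ quasi-surely.*

For a finite group, the weights $w_\gamma(y)=T(\gamma^{-1}y)/\sum_\eta T(\eta y)$ give (1).

**Example 3** (Some regularity is needed). Let $\mathcal G$ consist of the Borel bijections of $[0,1]\cup\{2\}$ that fix the point $2$ and a comeagre subset of $[0,1]$. On $[0,1]$, an invariant law has no atoms and is concentrated on a meagre Borel set, which we may take uncountable. Some element of $\mathcal G$ exchanges this set with a Cantor set disjoint from it. Hence $H=\{\delta_2\}$, and $E=1+1_{[0,1]}$ is valid.

However, countably many elements of $\mathcal G$ always have a common fixed point in $[0,1]$, where the series (2) is at most one. So Theorem 1 does not extend to arbitrary groups of Borel bijections.

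## 3 Converting one statistic into another

To prove Theorem 1, it helps to keep several reserves at once.

**Definition 1** (Plan). A *plan* is a countable rooted tree with the following labels. Each vertex $v$ has a statistic $\tau_v$. Each vertex $w$ other than the root has a statistic $\theta_w$ and an index $i(w)\ge0$. We require

$$\tau_v+\sum_{w\text{ child of }v}\theta_w\le1.$$

Given a statistic $f$, put $a_{\rm root}=f$, and $a_w=K_{i(w)}(\theta_wa_v)$ for each child $w$ of $v$. The *payoff* is $Mf=\sum_v\tau_va_v$. We write $f\rightsquigarrow g$ if $Mf\ge g$ for some plan.

This relation involves only the kernels. Even so, it detects whether an invariant law exists.

**Theorem 2.** *The kernels $K_1,K_2,\dots$ have no common invariant probability if and only if $1\rightsquigarrow\infty$.*

More generally, it captures inequalities between null expectations.

**Theorem 3.** *Let $f,g$ be statistics with $\inf f>0$ and $\mathbb E^Pf<\infty$ for all $P\in H$. Then*

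$$f\rightsquigarrow g\quad\Longleftrightarrow\quad\mathbb E^Pg\le\mathbb E^Pf\ \text{ for all }P\in H.$$

Applying this to the pairs $(1,E)$ and $(1+E,2)$ characterizes exactness without exceptional sets.

**Corollary 3.** *A statistic $E$ is valid if and only if $1\rightsquigarrow E$. It is exact if and only if, in addition, $1+E\rightsquigarrow2$.*

## 4 Finite samples from a stationary field

Let $\Gamma$ be a finitely generated group with identity $e$. It acts on $\mathcal Y=\mathcal X^\Gamma$ by $(\gamma y)_\eta=y_{\gamma^{-1}\eta}$, and $H$ is the set of stationary laws. A statistic is *local* if it depends only on the coordinates in a finite set $W\subset\Gamma$, called its *window*.

By Proposition 2, every valid $E$ is dominated by the exact e-value $E+(1-E^*)^+$. This improvement may use infinitely many observations, which motivates the next definition.

**Definition 2** (Finite-sample completeness). The exact p-values are *complete in finite samples* if every valid local $E$ satisfies $E\le E'$ for some exact local $E'$. The window of $E'$ may be larger than that of $E$.

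A group is *virtually free* or *virtually cyclic* if it has a free or cyclic subgroup of finite index, respectively. Finite groups are both.

**Theorem 4.** *Let $\Gamma$ be finitely generated.*

1. *For $\mathcal X=\mathbb N=\{0,1,\dots\}$, the exact p-values are complete in finite samples if and only if $\Gamma$ is virtually free.*
2. *For $\mathcal X=\mathbb R$, they are complete in finite samples if and only if $\Gamma$ is virtually cyclic.*

**Example 4** (Time series). For $\Gamma=\mathbb Z$ and $n\ge2$, the proof shows that $\mathfrak p(X_1,\dots,X_n)$ is post-hoc valid for stationarity if and only if

$$1/\mathfrak p(X_1,\dots,X_n)\le1+u(X_2,\dots,X_n)-u(X_1,\dots,X_{n-1})\tag{4}$$

for some bounded Borel $u$.

**Example 5** (Spatial data). For $\Gamma=\mathbb Z^2$, the proof gives a valid p-value based on one site and its four neighbors. No exact p-value based on finitely many sites is everywhere at least as small.

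**Remark 1.** The necessity proofs use infinitely many symbols. We do not characterize the groups when $\mathcal X$ is finite.

## A Omitted proofs

### A.1 Proof of Proposition 1

*Proof.* In case 2, the set of laws preserved by a given kernel is weakly closed. The space of probabilities on $\mathcal Y$ is second countable, so any intersection of closed sets equals a countable subintersection.

In case 1, there is a Polish topology on $\mathcal Y$ with the same Borel sets that makes the action continuous [Becker and Kechris, 1996, Theorem 5.2.1]. So case 2 applies. □

### A.2 Proof of Proposition 2

For $P\in H$, let $\mathcal I_P$ be the σ-algebra of sets $B$ with $K1_B=1_B$ $P$-almost surely. The ergodic theorem of Hopf [1954] states that $A_nf\to\mathbb E^P[f\mid\mathcal I_P]$ almost surely for $P$-integrable $f$.

**Lemma 1.** *Let $P\in H$. If $B\in\mathcal I_P$ and $P(B)>0$, then $P(\cdot\mid B)\in H$. For every statistic $f$, we have $f^*=\mathbb E^P[f\mid\mathcal I_P]$ almost surely.*

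*Proof.* The functions $K_i1_B$ lie in $[0,1]$, and their weighted mean is almost surely $1_B$. So each equals $1_B$ almost surely. It follows that $K_i(f1_B)=1_BK_if$ almost surely, and integrating gives the first claim.

For the second, apply Hopf's theorem to $f1_B$ with $B=\{\mathbb E^P[f\mid\mathcal I_P]\le m\}$, for each $m$. This proves the claim where the conditional mean is finite. Elsewhere, use $f^*\ge(f\wedge m)^*$ and conditional monotone convergence. □

*Proof of Proposition 2.* Lemma 1 gives $\mathbb E^PE=\mathbb E^PE^*$, so the conditions on $E^*$ are sufficient. Conditioning on $\{E^*>1\}$ or on $\{E^*<1\}$ shows that they are necessary. The ratio $T/T^*$ has conditional mean one given $\mathcal I_P$. Conversely, an exact $E$ equals $E/E^*$ quasi-surely. □

### A.3 Rules for plans and the filling scheme

Call a set $B$ *absorbing* if $K(y,B)=1$ for all $y\in B$. Every $K_i$ then restricts to a Markov kernel on $B$.

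**Lemma 2.**

(a) *If $f\rightsquigarrow g$, then $\mathbb E^Pg\le\mathbb E^Pf$ for all $P\in H$.*

(b) *The relation $\rightsquigarrow$ is transitive, contains $\ge$, and is preserved by multiplication with positive constants. Also, $f\rightsquigarrow K_if$.*

(c) *If $f_j\rightsquigarrow g_j$ for all $j\ge1$, then $\sum_jf_j\rightsquigarrow\sum_jg_j$. In particular, $f\rightsquigarrow K^nf$.*

(d) *If $f\rightsquigarrow f+q$, then $f\rightsquigarrow f+\infty\cdot q$.*

(e) *Let $B$ be absorbing. If $f\rightsquigarrow g$ holds on $\mathcal Y$, or for the kernels restricted to $B$, then $f1_B\rightsquigarrow g1_B$ on $\mathcal Y$.*

*Proof.* (a) By induction on $n$, the sum of $\mathbb E^P\tau_va_v$ over depths below $n$, plus the sum of $\mathbb E^Pa_v$ at depth $n$, is at most $\mathbb E^Pf$.

(b) Only transitivity needs an argument. Payoffs are monotone and countably additive in $f$. Given plans $M$ and $M'$, replace the payment at each vertex $v$ of $M$ by a new child with fraction $\tau_v$ and index $0$, and root a copy of $M'$ there. The new payoff is $M'Mf$.

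(c) Put $f=\sum_jf_j$. Attach the $j$th plan to a new root, with index $0$. Use the fraction $\theta_j=f_j/f$ where $0<f<\infty$, and $\theta_j=2^{-j}$ elsewhere. Then $\theta_jf\ge f_j$.

(d) Iteration gives $f\rightsquigarrow f+mq$ for every integer $m\ge1$. Hence

$$f=\sum_{m\ge1}2^{-m}f\rightsquigarrow\sum_{m\ge1}2^{-m}(f+2^mq)=f+\infty\cdot q.$$

(e) On $B$, the payoff depends only on the restrictions to $B$ of $f$ and of the labels. □

**Lemma 3** (Filling). *Let $K^nf$ be finite for all $n\ge0$, and let $g$ be any statistic. There is a statistic $h\le g$ such that $f\rightsquigarrow h$ and*

$$A_nf\le A_nh\quad\text{on }\{h<g\},\text{ for all }n\ge1.$$

*Proof.* Put $r_0=f$ and

$$d_k=\min\Big(r_k,\ g-\sum_{j<k}d_j\Big),\qquad u_k=r_k-d_k,\qquad r_{k+1}=Ku_k.$$

These functions are finite, since $r_k\le K^kf$. Let $h=\sum_kd_k$, so that $h\le g$.

Consider the plan in which every vertex has one child for each index $i\ge1$. A vertex at depth $k$ pays the fraction $d_k/r_k$ and sends the fraction $2^{-i}u_k/r_k$ to child $i$, with $0/0=0$. By induction, the functions $a_v$ at depth $k$ sum to $r_k$. So the payoff is $h$.

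Let $V_n=\sum_{k<n}u_k$. Then $V_{n+1}+h\ge\sum_{k\le n}r_k=f+KV_n$. By induction,

$$V_n+\sum_{j<n}K^jh\ \ge\ \sum_{j<n}K^jf.$$

If $u_k(y)>0$ for some $k$, then $h(y)=g(y)$. Hence every $V_n$ vanishes on $\{h<g\}$. □

For bounded $f$ and $g$, the lemma gives the following criterion:

$$\text{if each }y\text{ with }g(y)>0\text{ has some }n\text{ with }A_ng(y)<A_nf(y),\text{ then }f\rightsquigarrow g.\tag{5}$$

### A.4 Proof of Theorem 2

*Proof.* If $1\rightsquigarrow\infty$, then $H$ is empty by Lemma 2(a). For the converse, call a set $N$ *small* if $1\rightsquigarrow\infty\cdot1_N$. We assume that $\mathcal Y$ is not small and construct an invariant probability.

*Step 1: small sets.* Writing $1=\sum_j2^{-j}$ shows that a countable union of small sets is small. If $N$ is small, then so is $\{K^n1_N>0\}$, because $\infty\cdot1_N\rightsquigarrow\infty\cdot K^n1_N$. The union of these sets over $n\ge0$ has an absorbing complement. So every small set lies in a small set with absorbing complement.

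Moreover, Lemma 2(d) shows that $B$ is small whenever $s1_B\rightsquigarrow t1_B$ for constants $0<s<t$.

*Step 2: limiting averages are preserved by the chain.* Let $h\ge0$ be bounded with $\delta=Kh-h\ge0$. Then $A_n\delta=(K^nh-h)/n\to0$. By (5), $2^{-m}\rightsquigarrow\delta$ for every $m\ge1$. Summing over $m$ shows that $\{Kh>h\}$ is small.

Jensen's inequality gives $K(h^2)\ge h^2$, so $\{K(h^2)>h^2\}$ is also small. For $y$ outside these two sets,

$$\int\big(h(z)-h(y)\big)^2K(y,dz)=0.$$

This applies to $h=f^*$ whenever $0\le f\le1$. Indeed, $KA_nf-A_nf\to0$ uniformly, so $Kf^*\ge f^*$ by the reverse Fatou lemma. It also applies to $h=(1-f)^*=1-f_*$.

*Step 3: a countable family of test functions.* Let $\mathcal A$ be a countable algebra that generates the Borel sets. Choose a Polish topology on $\mathcal Y$, with the same Borel sets, that makes every $K_i1_C$ continuous for $i\ge0$ and $C\in\mathcal A$ [Kechris, 1995, Theorem 13.11]. Embed $\mathcal Y$ homeomorphically in $Z=[0,1]^{\mathbb N}$, with these functions among the coordinates.

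A Polish subspace is a $G_\delta$, so $\mathcal Y=\bigcap_mU_m$ with $U_m$ open in $Z$. Write $1_{U_m}=\sum_{j\ge1}\varphi_{m,j}$ with continuous $\varphi_{m,j}:Z\to[0,1]$. Let $\mathcal D$ be a countable, uniformly dense subset of $C(Z,[0,1])$ that contains the coordinates and all $\varphi_{m,j}$. We also view its elements as functions on $\mathcal Y$.

Put $\ell=(f_*,f^*)_{f\in\mathcal D}$. By Steps 1 and 2, there is an absorbing set $\mathcal Y_0$ with small complement such that

$$K\big(y,\{z\in\mathcal Y_0:\ell(z)=\ell(y)\}\big)=1\qquad\text{for all }y\in\mathcal Y_0.$$

Restrict the kernels to $\mathcal Y_0$. There, every bounded Borel function of $\ell$ is fixed by $A_n$, and every set defined by a Borel condition on $\ell$ is absorbing. So (5) gives

$$f_*+\varepsilon\ \rightsquigarrow\ f\ \rightsquigarrow\ (f^*-\varepsilon)^+\qquad(f\in\mathcal D,\ \varepsilon>0).\tag{6}$$

*Step 4: three kinds of failure are small.* Consider the countably many pairs $(a,b)$ of the forms

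$$(f_*,\,f^*),\qquad\Big(\sum_j(\varphi_{m,j})_*,\ 1\Big),\qquad\big((1_C)_*,\,(K_i1_C)^*\big),$$

where $f\in\mathcal D$ and $C\in\mathcal A$. Each pair satisfies $a+\varepsilon\rightsquigarrow(b-\varepsilon)^+$ on $\mathcal Y_0$ for every $\varepsilon>0$:

- For the first kind, this is (6).
- For the second, sum the relations $(\varphi_{m,j})_*+2^{-j}\varepsilon\rightsquigarrow\varphi_{m,j}$ over $j$.
- For the third, combine (6) with $1_C\rightsquigarrow K_i1_C$.

The set $\{a<b\}\cap\mathcal Y_0$ is the union of the absorbing sets

$$B=\{a+\varepsilon\le s,\ t\le b-\varepsilon\}\cap\mathcal Y_0$$

over positive rationals $\varepsilon$ and $s<t$. Lemma 2(e) gives $s1_B\rightsquigarrow t1_B$. So each $B$ is small, and hence so is $\{a<b\}\cap\mathcal Y_0$.

*Step 5: an invariant probability.* Since $\mathcal Y$ is not small, some $y\in\mathcal Y_0$ satisfies $a(y)\ge b(y)$ for all these pairs.

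By the pairs of the first kind, $A_nf(y)$ converges for $f\in\mathcal D$, and hence for all $f\in C(Z)$. The limit is $\int f\,d\pi$ for a probability $\pi$ on $Z$.

By the pairs of the second kind, $\pi(U_m)=\sum_j\int\varphi_{m,j}\,d\pi\ge1$ for every $m$. So $\pi(\mathcal Y)=1$.

By the pairs of the third kind, $\pi K_i(C)\le\pi(C)$ for all $C\in\mathcal A$. Passing to complements gives equality. Thus $\pi\in H$. □

### A.5 Proof of Theorem 3

We first show that infinite evidence on a polar set can be produced at no cost.

**Lemma 4.** *If $N$ is polar, then $1\rightsquigarrow1+\infty\cdot1_N$.*

*Proof.* Let $\widetilde K=\sum_{n\ge0}2^{-n-1}K^n$. For every statistic $f$ we have $f\rightsquigarrow\widetilde Kf$. The set $\{\widetilde Kf=0\}$ is absorbing, since $K\widetilde Kf\le2\widetilde Kf$. Put

$$B=\{\widetilde K1_N=0\},\qquad C=\{\widetilde K1_B=0\}.$$

Then $B^c$ is polar and contains both $N$ and $C$.

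The kernels restricted to $C$ have no common invariant probability, as this would be an element of $H$ that charges $C$. So Theorem 2 gives $1_C\rightsquigarrow\infty\cdot1_C$.

Next, $\widetilde K1_B=1_B+q$, where $q\ge0$ is positive exactly outside $B\cup C$. Lemma 2(d) gives $1_B\rightsquigarrow1_B+\infty\cdot q$. Adding the two relations yields $1\rightsquigarrow1_B+\infty\cdot1_{B^c}$, which suffices. □

*Proof of Theorem 3.* One direction is Lemma 2(a). For the other, let $\mathcal Y_1$ be the set where $K^nf<\infty$ for all $n\ge0$. It is absorbing and has a polar complement. Apply Lemma 3 on $\mathcal Y_1$, and extend $h$ by zero. Then $f\rightsquigarrow h$ and $h\le g$. With $N=\{h<g\}$, we have $f^*\le h^*$ on $N\cap\mathcal Y_1$.

Fix $P\in H$. Then $g^*\le f^*$ almost surely. Otherwise, by Lemma 1, conditioning on $\{g^*>f^*\}$ would give a law in $H$ that violates the assumed inequality. Hence, almost surely on $N$,

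$$\mathbb E^P[g-h\mid\mathcal I_P]=g^*-h^*\le0.$$

A non-negative variable vanishes almost surely where its conditional mean does. Since $g-h>0$ on $N$, we get $P(N)=0$. So $N$ is polar.

Choose a finite $c$ with $0<c\le\inf f$. By Lemma 4,

$$f=(f-c)+c\ \rightsquigarrow\ f+\infty\cdot1_N\ \rightsquigarrow\ h+\infty\cdot1_N\ \ge\ g.\qquad\square$$

### A.6 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Sufficiency and the statement on exactness follow from (3) by monotone convergence.

Let $E$ be valid. Theorem 3 gives a plan with $M1\ge E$, and all its functions $a_v$ are at most one. Enumerate its vertices as $v_0,v_1,\dots$, with parents before children. Reduce the payments to

$$d_j=\min\Big(\tau_{v_j}a_{v_j},\ E-\sum_{l<j}d_l\Big),$$

so that $\sum_jd_j=E$.

We execute the plan from a single reserve, in this order: pay at $v_0$, enter $v_1$, pay at $v_1$, enter $v_2$, and so on.

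- To pay at $v_j$, use one round with $T_kR_k=d_j$ and $S_k=0$.
- To enter a child $w$ of $v$, wait for a round with $L_k=K_{i(w)}$, and take $S_kR_k=\theta_wa_v$ and $T_k=0$. If $i(w)=0$, no round is needed.
- In all other rounds, take $S_k=T_k=0$.

We must check that the reserve covers these amounts. Call $\tau_va_v$ or $\theta_wa_v$ *outstanding* if $v$ has been entered and the corresponding action has not yet been taken. The root counts as entered. We claim that the reserve is always at least the outstanding total.

This holds initially. A payment lowers the reserve by no more than it lowers the outstanding total. Entering $w$ subtracts $\theta_wa_v$ from both, adds $a_w$ to the reserve, and adds at most $a_w$ to the outstanding total. This proves the claim.

Dividing the amounts by $R_k$, with $0/0=0$, therefore defines statistics with $S_k+T_k\le1$. They satisfy $\sum_kT_kR_k=E$. □

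*Proof of Corollary 2.* A function of the stated form has mean $\mathbb E^P\sum_\gamma w_\gamma$ under $P\in H$. This gives validity and the condition for exactness.

Conversely, apply Theorem 1 to the maps in $\Gamma$. For statistics $\theta$ and $m$ we have

$$\theta\cdot(m\circ\gamma)=\big((\theta\circ\gamma^{-1})\,m\big)\circ\gamma,\qquad(m\circ\gamma)\circ\eta=m\circ(\gamma\eta).$$

By induction, we can therefore write $R_n=\sum_\gamma m_{n,\gamma}\circ\gamma$ and $\sum_{k<n}T_kR_k=\sum_\gamma w_{n,\gamma}\circ\gamma$. Here all weights are non-negative, $w_{n,\gamma}$ increases in $n$, and $\sum_\gamma(m_{n,\gamma}+w_{n,\gamma})=1$. Let $n\to\infty$. □

### A.7 Proof of Theorem 4

Write $\mathbf 0$ for the zero configuration. If $f$ has window $W$, then $f(\gamma^{-1}x)$ depends only on the restriction of $x$ to $\gamma W$.

**Lemma 5.**

(a) *A valid statistic with window $W$ is bounded by a constant that depends only on $W$, and not on the alphabet.*

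(b) *Let $E\le E'$ be local, with $E(\mathbf 0)=1$ and $E'$ exact. Then $\sigma=E'-E$ satisfies $\sigma(\mathbf 0)=0$. For every finitely supported $x$,*

$$\sum_{\gamma}\sigma(\gamma^{-1}x)=\sum_{\gamma}\big(1-E(\gamma^{-1}x)\big).\tag{7}$$

*Proof.* Let $x$ vanish outside a finite set $F$. We may take $F$ and $W$ non-empty. Put $D=FW^{-1}WF^{-1}$. Assign i.i.d. uniform labels to the elements of $\Gamma$, and select $\gamma$ if its label is the largest in $\gamma D$. This has probability $c=1/|D|$.

Distinct selected elements satisfy $\gamma^{-1}\gamma'\notin D$. So the sets $\gamma F$ with $\gamma$ selected are disjoint, and at most one of them meets $W$. Place a copy of $\gamma x$ on each of them, and zeros elsewhere. This defines a stationary law. On $W$ it shows $\gamma x$ when $\gamma\in WF^{-1}$ is selected, and $\mathbf 0$ when no such element is selected.

Taking $F=W$ shows that a valid $E$ satisfies $cE(x)\le1$, which is (a).

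For (b), exactness under $\delta_{\mathbf 0}$ gives $E'(\mathbf 0)=1$. Exactness under the law just constructed then gives $\sum_\gamma(E'(\gamma x)-1)=0$. Subtracting $\sum_\gamma(E(\gamma x)-1)$ yields (7). □

#### A.7.1 Sufficiency

*Subgroups of finite index.* Let $\Gamma$ be the disjoint union of cosets $t_1\Lambda,\dots,t_d\Lambda$, and suppose that completeness holds for $\Lambda$. As a $\Lambda$-space, $\mathcal X^\Gamma$ is $(\mathcal X^d)^\Lambda$, and $\mathcal X^d$ is Borel isomorphic to $\mathcal X$.

Averaging a $\Lambda$-invariant law over the $t_j$ gives a $\Gamma$-invariant law. So if $E$ is local and valid for $\Gamma$, then $\bar E=d^{-1}\sum_jE\circ t_j$ is valid for $\Lambda$. Take a local $\bar E'\ge\bar E$ that is exact for $\Lambda$. Then $E+\bar E'-\bar E$ is local, dominates $E$, and is exact for $\Gamma$.

For the trivial group, validity means $E\le1$. It remains to treat free groups of finite rank with $\mathcal X=\mathbb N$, and $\mathbb Z$ with $\mathcal X=\mathbb R$.

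*Free groups and integer data.* Let $E$ be valid, and take its window $W$ to be a ball around $e$. For each basis element $s$, put $W_s=\{w\in W:sw\in W\}$. Call a law $\mu$ on $\{0,\dots,m\}^W$ *balanced* if $(z_{sw})_{w\in W_s}$ and $(z_w)_{w\in W_s}$ have the same distribution, for every $s$.

A balanced $\mu$ is a marginal of a stationary law. To see this, couple two copies $Z,Z'$ of $\mu$ so that $Z_{sw}=Z'_w$ on $W_s$. Use this coupling on each edge $(\gamma,\gamma s)$ of the Cayley tree to define a stationary tree-indexed Markov chain $(Z^\gamma)$. Put $y_\gamma=Z^\gamma_e$. Induction on the length of $w$ gives $y_{\gamma w}=Z^\gamma_w$ for $w\in W$. So $(y_w)_{w\in W}$ has law $\mu$.

Thus $E$ has mean at most one under every balanced law. Linear programming duality gives functions $u_s$ such that, on $\{0,\dots,m\}^W$,

$$E(z)\le E_m(z):=1+\sum_s\Big[u_s\big((z_{sw})_{w\in W_s}\big)-u_s\big((z_w)_{w\in W_s}\big)\Big].$$

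Each $E_m$ is exact for the alphabet $\{0,\dots,m\}$. By Lemma 5(a), these functions are uniformly bounded. So a subsequence converges pointwise on $\mathbb N^W$ to a bounded $E'\ge E$. This limit has mean one under every stationary law with a finite alphabet. Truncating the coordinates and using bounded convergence shows that it is exact.

*Time series and real data.* We adapt the path construction of Rockafellar [1966]. Let $E$ be a valid function of $n\ge2$ consecutive observations. For $v,w\in\mathbb R^{n-1}$, consider all finite words that begin with $v$ and end with $w$. Sum $E-1$ over the consecutive $n$-blocks of such a word, and let $d(v,w)$ be the supremum of these sums. Then $d(v,v)\ge0$ and $d(v,w)+d(w,z)\le d(v,z)$.

Repeating a word periodically and shifting it uniformly gives a stationary law. So the sum of $E-1$ over its cyclic blocks is at most zero. Dropping the $n-1$ blocks that wrap around shows that $d\le n-1$. Put

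$$\bar u(v)=n-1-\sup_wd(v,w)\ \in[0,n-1].$$

Start from $u_0=0$. Given a Borel function $u_k$ with $0\le u_k\le\bar u$, let $\hat u_k(w)=\sup_v\{u_k(v)+d(v,w)\}$. The properties of $d$ give $u_k\le\hat u_k\le\bar u$.

The function $\hat u_k$ need not be Borel. However, for rational $t$, the sets $\{\hat u_k>t\}$ and $\{\bar u<t\}$ are disjoint and analytic. By Lusin's separation theorem, some Borel set $B_t$ contains the first and misses the second. Then $u_{k+1}(w)=\sup\{t:w\in B_t\}$ is Borel, and $\hat u_k\le u_{k+1}\le\bar u$.

The increasing limit $u$ of the $u_k$ satisfies $u(w)\ge u(v)+d(v,w)$. Words of length $n$ give (4), whose right side is exact.

#### A.7.2 Necessity when $\Gamma$ is not virtually free

We use two results from geometric group theory.

- A finitely generated group whose Cayley graph is quasi-isometric to a tree is virtually free [see Antolín, 2011].
- A geodesic space is quasi-isometric to a tree if there is a $\Delta$ with the following property: any two points have a midpoint such that every path between them passes within $\Delta$ of it [Manning, 2005, Theorem 4.6].

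So for each $j\ge1$, the Cayley graph contains a geodesic and a path between its endpoints that stays more than $2j+4$ away from its midpoint. The two halves of the geodesic and this path form a loop made of three curves. Sample each curve finely, and replace the sample points by nearest vertices.

We obtain a cyclic sequence $v_1,\dots,v_{n_j}$ in $\Gamma$ whose consecutive elements are at distance at most one. It consists of three consecutive blocks, and **no set of diameter at most $j$ meets all three blocks**. Indeed, such a set would give a point on each curve, pairwise within $j+2$. The first two lie on opposite halves of the geodesic, so they are within $j+2$ of its midpoint. The third would then be within $2j+4$ of it.

Assign a different binary digit $\beta_{j,i}(x)$ of $\lfloor|x|\rfloor$ to each pair $(j,i)$ with $1\le i\le n_j$. Read $i$ modulo $n_j$, and put $s_i=v_i^{-1}v_{i+1}$. Define

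$$\delta_{j,i}(y)=\big|\beta_{j,i}(y_e)-\beta_{j,i+1}(y_{s_i})\big|,\qquad D_j=\sum_{i<n_j}\delta_{j,i}-\delta_{j,n_j},\qquad E=1-\sum_{j\ge1}\frac{D_j}{2^jn_j}.$$

Then $0\le E\le2$ and $E(\mathbf 0)=1$, and the window of $E$ is the unit ball. Under a stationary law, $\delta_{j,i}$ has the same mean as $|\beta_{j,i}(y_{v_i})-\beta_{j,i+1}(y_{v_{i+1}})|$. The triangle inequality along the loop gives $\mathbb E^PD_j\ge0$. This is a cycle inequality in the sense of Barahona and Mahjoub [1986]. Hence $E$ is valid.

Suppose that $E'\ge E$ is local and exact. Choose $j$ at least as large as the diameter of a window $W$ of $\sigma=E'-E$. For $b\in\{0,1\}^3$, define an integer configuration $x^b$ as follows. Its digit $(j,i)$ at site $v_i$ equals $b_t$ when $i$ lies in block $t$, and all other digits are zero. By (7),

$$\sum_\gamma\sigma(\gamma^{-1}x^b)=\frac{|b_1-b_2|+|b_2-b_3|-|b_3-b_1|}{2^jn_j}.$$

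The right side is zero for $b=110$, $000$ and $011$. As $\sigma\ge0$, every term on the left vanishes for these three configurations.

Each translate $\gamma W$ misses one of the blocks. So on $\gamma W$, the configuration $x^{010}$ agrees with one of these three. The left side therefore also vanishes for $b=010$. But there the right side is positive. This contradiction applies to both alphabets.

#### A.7.3 Necessity for real data in the remaining case

Suppose that $\Gamma$ is virtually free but not virtually cyclic. Then it contains elements $a,b$ that freely generate a free subgroup.

Identify $\mathbb R$ with $(\{0,1\}^{\mathbb N})^2$ by a Borel isomorphism that preserves zero. Write $y_\gamma=(y^a_\gamma,y^b_\gamma)$, and view the sequence $y^s_\gamma$ as a flow from $\gamma$ to $\gamma s$. Define

$$\operatorname{div}(y)=y^a_e+y^b_e-y^a_{a^{-1}}-y^b_{b^{-1}},\qquad E(y)=1+\tfrac12\liminf_n\operatorname{div}(y)_n.$$

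Each function $1+\frac12\operatorname{div}(y)_n$ is non-negative and exact. So $E$ is valid by Fatou's lemma.

Suppose that $E'\ge E$ is local and exact. Put $\sigma=2(E'-E)$, with window $W$. For finitely supported $x$, (7) becomes

$$\Sigma(x):=\sum_\gamma\sigma(\gamma^{-1}x)=-\sum_\gamma\liminf_n\operatorname{div}(\gamma^{-1}x)_n.\tag{8}$$

*Single flows.* Fix $s\in\{a,b\}$ and $p\in\{0,1\}^{\mathbb N}$. For an interval $I\subset\mathbb Z$, let $x_I$ have $s$-component $p$ at the sites $s^i$ with $i\in I$, and zeros elsewhere. If $I$ is finite and non-empty, (8) gives $\Sigma(x_I)=\limsup p-\liminf p$.

This is bounded in the length of $I$. Since $x_{\mathbb Z}$ is invariant under $s$, a positive value of $\sigma(\gamma^{-1}x_{\mathbb Z})$ would appear arbitrarily often in $\Sigma(x_I)$ for long $I$. So $\sigma(\gamma^{-1}x_{\mathbb Z})=0$ for all $\gamma$.

Let $V_s$ be the set of $\gamma$ for which $\gamma W$ meets both $\{s^i:i<0\}$ and $\{s^i:i\ge0\}$. It is finite, since $W^{-1}W$ contains only finitely many powers of $s$. Put

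$$\lambda_s(p)=\sum_{\gamma\in V_s}\sigma(\gamma^{-1}x_{[0,\infty)}),\qquad\rho_s(p)=\sum_{\gamma\in V_s}\sigma(\gamma^{-1}x_{(-\infty,0)}).$$

Unless $\gamma\in V_s\cup s^lV_s$, the configuration $x_{[0,l)}$ agrees on $\gamma W$ with $\mathbf 0$ or with $x_{\mathbb Z}$. So $\Sigma(x_{[0,l)})=\lambda_s(p)+\rho_s(p)$ for large $l$. We can therefore define a Borel function

$$u_s(p)=\liminf p+\lambda_s(p)=\limsup p-\rho_s(p),$$

and it satisfies $\liminf p\le u_s(p)\le\limsup p$.

*Crossing flows.* Let $p+q=p'+q'$ coordinatewise. Let $x$ carry $p$ along $a$ and $q$ along $b$ on $[-l,0)$, and $p'$ along $a$ and $q'$ along $b$ on $[0,l)$. Its divergence vanishes except at the four ends. So (8) gives

$$\Sigma(x)=\limsup p'+\limsup q'-\liminf p-\liminf q.$$

For large $l$, the four sets $s^{\pm l}V_s$ are disjoint, and the corresponding windows each see only one of the four flows. This holds because $a$ and $b$ have infinite order and $\langle a\rangle\cap\langle b\rangle=\{e\}$. Since $\sigma\ge0$,

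$$\Sigma(x)\ge\lambda_a(p)+\lambda_b(q)+\rho_a(p')+\rho_b(q').$$

Equivalently, $u_a(p)+u_b(q)\le u_a(p')+u_b(q')$. Exchanging the two pairs gives equality.

Taking $(p,q,p',q')=(p,0,0,p)$ shows that $u_a=u_b=:u$. Now identify sequences with subsets of $\mathbb N$. Taking $(p,q,p+q,0)$ shows that $u$ is additive on disjoint sets. So $u$ is a Borel finitely additive probability on $\mathbb N$ that vanishes on finite sets.

*The contradiction.* It is classical that no such function exists, and we recall the argument. Finite changes of $p$ do not affect $u(p)$. So by the topological zero-one law [Kechris, 1995, Theorem 8.47], $u$ equals a constant $c$ on a comeagre set.

For $k\in\{2,3\}$, the maps $z\mapsto\{n:z_n=i\}$ on $\{1,\dots,k\}^{\mathbb N}$ are continuous and open, so preimages of comeagre sets are comeagre. Hence $\mathbb N$ has a partition into $k$ sets that each have value $c$. This gives $2c=1=3c$, which is impossible. □
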